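# An Inverse-Ackermann Gap for Lossless Clustering in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal planners for decentralized partially observable Markov decision processes (Dec-POMDPs) commonly merge probabilistically equivalent histories into types, stage by stage. On some problems the number of types then levels off, while on others it keeps rising. In this work, we ask how slowly it can rise. We count joint types of positive probability, in the worst case over the past policies that can be built from clustered types. We prove that in every finite Dec-POMDP this number is either bounded or grows at least in proportion to the inverse Ackermann function $\alpha$ of the horizon, and we construct a single two-agent Dec-POMDP that attains this rate. We also show that there is no second gap among regular slow rates. A nondecreasing, linear-space computable function $g$ with $g(t^2)=O(g(t))$ is the growth rate of some Dec-POMDP, up to constant factors, if and only if $g$ is bounded or $g=\Omega(\alpha)$.

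**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Decentralized POMDPs, lossless clustering, growth rates

## 1. INTRODUCTION

An agent that acts under uncertainty must decide how much of its past to remember. In a team this is especially hard, because a private history is evidence about teammates as well as about the world. The Dec-POMDP [2] is the standard model of this setting, and the exponential number of histories is a central obstacle to solving it.

Oliehoek, Whiteson and Spaan [9] showed that histories inducing the same distribution over states and over the other agents' histories can be merged without loss. Their clustering is *bootstrapped*: the planner assigns an action to each cluster, extends the clusters by one observation, and clusters again. This idea underlies several later planners [8, 3, 6]. In the experiments of [9], BroadcastChannel needs one joint type, Recycling Robots and Hotel 1 seem to reach a plateau, and Dec-Tiger keeps growing. To our knowledge, no general theorem says which growth rates are possible.

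This paper considers the boundary between a plateau and growth: *if the clustered games are unbounded, how slowly can they grow?* Let $J(t)$ be the largest number of joint types of positive probability that bootstrapped clustering can produce by stage $t$. We show that $J$ is bounded or $\Omega(\alpha(t))$ in every finite Dec-POMDP, and that one two-agent model has $J(t)=\Theta(\alpha(t))$. We then determine exactly which regular slow rates occur, in the sense stated in the abstract. They include $\log^*t$, $\log\log t$ and all positive rational powers of $\log t$. The slowest rates depend on merged histories acting alike: over all pure policies, unbounded growth is $\Omega(\sqrt{\log t})$.

The closest techniques come from verification. Müller-Olm and Seidl [7] analyze programs with disequality guards through chains of polynomial ideals, whose lengths can be bounded [13, 4]. Benedikt et al. [1] obtain Ackermannian bounds for polynomial automata in this way, and Schnoebelen [11] proves Ackermannian lower bounds for counters with resets. Those lower bounds use families of systems with more and more counters. By contrast, we need one fixed finite model, which has to create new counters out of its own types. This construction is our main technical contribution.

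## 2. THE DEC-POMDP MODEL

A Dec-POMDP with $n$ agents has:

- a finite set $\mathcal S$ of states and an initial distribution $b^0$;
- finite sets of joint actions $\mathcal A=\times_i\mathcal A_i$ and joint observations $\mathcal O=\times_i\mathcal O_i$;
- transition probabilities $T(s'|s,a)$ and observation probabilities $O(o|a,s')$.

Rewards do not affect clustering, so we omit them. We write $M_{a,o}(s,s')=T(s'|s,a)O(o|a,s')$ and let $\mathcal O_*$ be the largest individual observation set. A *history* of an agent lists its own actions and observations. A pure policy maps histories to actions.

We use the Ackermann functions
$$A_0(x)=x+1,\qquad A_{j+1}(x)=A_j^{\,x+1}(1),$$
where the superscript denotes iteration, and put $\alpha(t)=\min\{j:A_j(1)\ge t\}$. The value $A_j(x)$ exceeds $x$ and is strictly increasing in both $j$ and $x$. Since $A_3(x)=2^{x+3}-3$,
$$A_{j+1}(1)=A_j(A_j(1))\ge 2^{A_j(1)}\qquad(j\ge3).\tag{1}$$

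## 3. CLUSTERED BAYESIAN GAMES

Each stage of a Dec-POMDP can be modeled as a Bayesian game (BG), of which only the probabilities matter here. A *table* is a nonzero, nonnegative function $\sigma$ on $\mathcal S\times\Theta_1\times\dots\times\Theta_n$, where $\Theta_i$ is a finite set of *types*. Its *size* $|\sigma|$ is the number of joint types $\theta$ with $\sum_s\sigma(s,\theta)>0$.

Fixing one type $\theta_i$ gives a *slice* of the table. Two types of an agent with nonzero slices are *probabilistically equivalent* (PE) if their slices are proportional. This is Criterion 1 of [9]. A table is *reduced* if it has no zero slice and no two PE types. *Clustering* deletes the zero slices and sums the table over PE classes, giving $\mathrm{cl}(\sigma)$.

A joint BG-policy $\beta=(\beta_i:\Theta_i\to\mathcal A_i)_i$ extends $\sigma$ to a table with type sets $\Theta_i\times\mathcal O_i$:
$$(E_\beta\sigma)\big(s',(\theta_i,o_i)_i\big)=\sum_s\sigma(s,\theta)\,M_{\beta(\theta),o}(s,s').$$

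*Definition 1.* A *clustering sequence* starts from $\sigma^0=b^0$, with one type per agent, and continues by $\sigma^{t+1}=\mathrm{cl}(E_{\beta^t}\sigma^t)$ for arbitrary $\beta^t$. The *growth function* $J(t)$ is the largest size of a table at a stage at most $t$ of a clustering sequence.

*Remark 1.* Clustering sequences are the branches of the search tree of GMAA\*-Cluster [9] before pruning. Each agent has at most $J(t)$ types at stage $t$. Counting joint types of probability zero as well would give a function between $J$ and $J^n$.

## 4. THE GAP

Merging two types requires their slices to be proportional, which is an equation. We first show that, as far as sizes are concerned, it suffices to require that the retained types are *not* proportional. We then use this to bound the length of a plateau.

### 4.1 Clustering as Selection

A *restriction* of a table keeps a subset of each $\Theta_i$. A *rescaling* multiplies $\sigma(s,\theta)$ by $\prod_i\lambda_i(\theta_i)$, with all $\lambda_i(\theta_i)>0$. Rescaling preserves size and PE, and it commutes with extension.

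**Lemma 1 (Representatives).** *Restrict $\sigma$ to one representative of each PE class of each agent. The result is reduced, and $\mathrm{cl}(\sigma)$ is a rescaling of it.*

*Proof.* Discard the zero slices. The slice of $\theta_i$ is a positive multiple $\lambda_i(\theta_i)$ of the slice of its representative $\bar\theta_i$. Replacing one coordinate at a time gives
$$\sigma(s,\theta)=\sigma(s,\bar\theta)\prod_i\lambda_i(\theta_i).\tag{2}$$
Hence slices that are zero, or proportional, after restriction were already so before it. Summing (2) over classes gives the rescaling. □

*Remark 2.* Factorizations of the form (2) survive extension and can be composed. By induction, the table of all histories factors in this way through the reduced table $\sigma^t$. The types of $\sigma^t$ are therefore exactly the PE classes of histories.

*Definition 2.* A *selection sequence* starts from $\tau^0=b^0$, and each $\tau^{t+1}$ is any reduced restriction of some $E_{\beta^t}\tau^t$.

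**Lemma 2 (Selection).** *At every stage, clustering sequences and selection sequences attain the same maximum size.*

*Proof.* By Lemma 1 and induction, a clustering sequence is at each stage a rescaling of a selection sequence.

Conversely, write $\tau\preceq\sigma$ if $\tau$ is a rescaled restriction of $\sigma$, up to renaming types. This implies $|\tau|\le|\sigma|$. Suppose $\tau^t\preceq\sigma^t$, and extend $\beta^t$ arbitrarily to a BG-policy $\beta$ on the types of $\sigma^t$. Then $\tau^{t+1}\preceq E_\beta\sigma^t$. Since $\tau^{t+1}$ is reduced, its types lie in distinct PE classes of $E_\beta\sigma^t$, so we may take them among the representatives. Lemma 1 gives $\tau^{t+1}\preceq\mathrm{cl}(E_\beta\sigma^t)$. □

### 4.2 Proof of the Gap

Lemma 3 is a quantitative form of Dickson's lemma in the style of [4], with the explicit constants that we need. Theorem 4 applies it to a shortest selection sequence, using the ideal-chain method of [13, 7, 1]. Theorem 5 inverts the resulting bound.

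**Lemma 3 (Bad sequences).** *For $h=1,\dots,H$, let $u_h$ be one of $r$ labels and let $v_h\in\{0,\dots,Dh\}^N$. Suppose no $h'<h$ has both $u_{h'}=u_h$ and $v_{h'}\le v_h$ coordinatewise. Then $H\le A_{N+3}(2x^3)$, where $x=r+ND+4$.*

*Proof.* Deferred to the appendix. □

**Theorem 4 (Length of a plateau).** *For $k\ge1$ put*
$$N=|\mathcal S|k,\qquad D=2nk^2|\mathcal O_*|^2,\qquad x=2^{|\mathcal S|k^n}+ND+4.$$
*If $J$ ever exceeds $k$, it does so by stage $A_{N+3}(2x^3)$.*

*Proof.* By Lemma 2, it suffices to bound the length of a shortest selection sequence $\tau^0,\dots,\tau^H$ with $|\tau^H|>k$. Before stage $H$, each agent has at most $k$ types, which we number consecutively. Let $u_h$ be the support of $\tau^{H-h}$, for $1\le h\le H$. There are at most $2^{|\mathcal S|k^n}$ possible supports. Each has at most $N$ elements and determines the type sets.

Consider a table with no zero slice and at most $k|\mathcal O_*|$ types per agent. For each pair of types of an agent, sum the squares of the $2\times2$ minors of their two slices. The product of these sums has degree at most $D$ in the entries, and it is nonzero exactly when the table is reduced.

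Each step of our sequence is a linear map with nonnegative coefficients. Applying the last $h$ steps to any table $z$ with support $u_h$ therefore gives tables with the same supports as $\tau^{H-h+1},\dots,\tau^H$. Multiplying their polynomials gives a polynomial $p_h(z)$, of degree at most $Dh$ in at most $N$ variables, that is nonzero exactly when all $h$ tables are reduced. We have
$$p_h(\tau^{H-h})\ne0,\qquad p_{h'}(\tau^{H-h})=0\quad\text{if } h'<h,\ u_{h'}=u_h.$$
The second statement holds because otherwise the first $H-h$ steps, followed by the last $h'$, would exceed size $k$ sooner.

Thus $p_h$ lies outside the ideal $I_h$ generated by these $p_{h'}$. Fix a monomial order that refines total degree. Choose $q_h\in p_h+I_h$ with least leading monomial, and let $v_h$ be its exponent vector, padded to length $N$. Its entries are at most $Dh$. If $h'<h$ and $u_{h'}=u_h$, then $q_{h'}\in I_h$. In that case $v_{h'}\le v_h$ would let us cancel the leading term of $q_h$, contradicting its choice. Lemma 3 now applies. □

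**Theorem 5 (Gap).** *In every finite Dec-POMDP, either $J$ is bounded or*
$$J(t)\ge\frac{\alpha(t)-4}{|\mathcal S|}\quad\text{for all sufficiently large } t.$$

*Proof.* Suppose $J$ is unbounded, and apply Theorem 4 with $k=J(t)$. This gives $t<A_{N+3}(2x^3)$. For a fixed model, $\log x$ is polynomially bounded in $k$, whereas by (1) $A_{N+3}(1)$ is at least a tower of $N$ twos. For large $t$ we thus have $2x^3\le A_{N+3}(1)$, and so $t<A_{N+4}(1)$. Hence $\alpha(t)\le|\mathcal S|J(t)+4$. □

## 5. SLOWLY GROWING GAMES

To approach this bound, a model must allow a new type to appear only after its existing types have carried out a long computation. We first describe these computations and then embed them in a Dec-POMDP.

### 5.1 Cascades

A *transducer* has finitely many control states and transitions, an alphabet $\Sigma$, and $d$ integer counters. A transition $e$ changes the control state, reads one letter and writes one letter. It has an update $U_e:\mathbb Z^d\to\mathbb Z^d$ and a guard $\gamma_e:\mathbb Z^d\to\mathbb Z$, both affine. Some transitions are designated *spawning*.

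A *run* starts with zero counters and takes a transition only if its guard, evaluated before the update, is nonzero. There are two starting states, $q_{\rm root}$ and $q_{\rm init}$, which may coincide.

*Definition 3.* A *cascade* of *depth* $m$ consists of runs $0,\dots,m-1$, each containing a spawning transition. Run $0$ starts in $q_{\rm root}$ and has arbitrary input. Run $j+1$ starts in $q_{\rm init}$, and its input is the output of run $j$ from its first spawning transition onward, inclusive. The *length* of the cascade is that of run $0$. The empty cascade has depth and length $0$.

**Theorem 6 (Simulation).** *For every transducer there is a two-agent Dec-POMDP with rational probabilities such that:*

*(a) if there is a cascade of depth $m$ and length $r$, then $J\big((|\Sigma|+7)(r+m)\big)\ge m$;*

*(b) for every $t$, there is a cascade of length at most $t$ whose depth $m$ satisfies $J(t)\le64m+32$.*

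### 5.2 From Cascades to Dec-POMDPs

Agent 1 is the *checker* and agent 2 is the *worker*. Each run is executed by one worker type and watched by a pair of checker types. If the run makes an error, the two checker types become PE and are merged. A pair of worker types, called a *relay*, passes this failure to the next run. The chain can gain runs only while its last checker pair is unmerged. Its information structure resembles that of Rubinstein's electronic mail game [10].

**States.** A state consists of:

- a clock giving the position within a round;
- the worker's *status*: a role (*top*, *old* or *relay*), a root flag, a control state, and the last two transitions taken;
- a *side* (*low* or *high*), and a flag saying whether a *bell* has just rung;
- a *register*, which is null or $(i,\pm)$ with $0\le i\le d+1$;
- two *marks* $\mu_1,\mu_2$.

Top and old workers are *active*. Initially the worker is a root top in $q_{\rm root}$, the side is low, the register is $(0,+)$, and the marks are blank.

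**Actions and observations.** The checker's action is a *tag* in $\{1,2\}$. The worker's action is a tag in $\{1,\dots,4\}$ together with a transition. We add a nonspawning loop with guard $0$ to each control state, and use it whenever the named transition does not leave that state.

The checker observes the bell and a uniform *coin* in $\{1,2\}$. The worker observes only a uniform coin in $\{1,\dots,4\}$. Coins are independent of each other and of all other random choices.

At each stage, $\mu_i$ becomes blank unless a rule below keeps it or sets it. In a rule for $\mu_i$, "tag" is agent $i$'s tag, and "coin" is the coin it is about to observe. A coin put in a mark is drawn by $T$, labeled as a coin, and read off by $O$. Other coins are drawn by $O$ and never enter the state.

**Counters.** As in Turakainen's simulation of signed weights [14], the register encodes the vector with entries $P(i,+)-P(i,-)$. Let $\Lambda_e$ be the integer matrix of the map $(1,z,*)\mapsto(1,U_e(z),\gamma_e(z))$. Let the integer $\kappa$ bound the absolute column sums of all these matrices.

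To apply $e$, the register moves from $(i,\epsilon)$ to $(i',\epsilon\operatorname{sign}\Lambda_e(i',i))$ with probability $|\Lambda_e(i',i)|/\kappa$, and otherwise becomes null. A null register stays null. The encoded vector is then a positive multiple of $(1,\text{counters},\text{guard value})$.

**Rounds.** The first stage sets $\mu_1$ to the coin. It is followed by rounds $1,2,\dots$ of $|\Sigma|+7$ stages each.

1. *Move* (one stage). An active worker takes its transition, whatever the guard value, updating the status and register. Set $\mu_1$ to the tag. For a relay, set $\mu_2$ to the tag.

2. *Checker tests* ($|\Sigma|+3$ stages). Keep $\mu_2$ throughout. In each of the first $|\Sigma|+2$ stages, set $\mu_1$ to the tag if the status is root and the side is low, or if that stage's condition holds:
   - *Relay test* $b\in\{1,2\}$: the side is high, the role is relay, and $\mu_2=b$.
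   - *Letter test* $\ell\in\Sigma$: either the side is low, the worker is active, and its latest transition read a letter other than $\ell$; or the side is high, the role is old, and its transition in the previous round wrote $\ell$.

   The last stage is the *guard test*. If the side is low, the worker is active, and the register is $(d+1,\epsilon)$, make the register null and set $\mu_1$ to the tag for $\epsilon=+$ and to the opposite tag for $\epsilon=-$.

3. *Worker tests* (two stages). A top is *ready* if its latest transition is spawning. In the first stage, set $\mu_1$ to the tag. If the side is low and this tag is $1$, set $\mu_2$ to the tag for a relay and to the coin for a ready top. In the second stage, keep $\mu_1$. If the side is low and $\mu_1=2$, set $\mu_2$ to the tag for a relay or ready top.

4. *Branch* (one stage). Unless the worker is a ready top, set the marks as in Move. For a ready top, set $\mu_1$ to the coin, and let the worker's tag decide:
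   - Tag 4 starts a new nonroot top in $q_{\rm init}$ with register $(0,+)$. The bell rings.
   - Tag 3 makes the worker old. Tags 1 and 2 make it a relay and set $\mu_2$ to the tag. For each of these three tags, with probability $1/2$ the bell rings and the side becomes high.

The appendix proves that this model satisfies Theorem 6.

## 6. GROWTH RATES

### 6.1 The slowest rate

**Theorem 7 (Sharpness).** *There is a two-agent Dec-POMDP with rational probabilities in which $J$ is unbounded and $J(t)\le64\alpha(t)+32$. Consequently $J(t)=\Theta(\alpha(t))$.*

*Proof.* Take $\Sigma=\{0,1\}$, two counters $c,y$, and two kinds of transition:

- a *pause* reads any $\ell$, writes $0$, and maps $(c,y)$ to $(c+\ell,y-1)$;
- a *tick* reads $1$, writes $1$, and maps $(c,y)$ to $(0,c)$.

The control state counts ticks up to two, starting from zero. Once two ticks have occurred, every guard is $y$ and every tick is spawning. Until then every guard is $1$. Thus, for consecutive ticks at steps $s<s'<s''$, the guards at steps $s'+1,\dots,s''$ hold exactly when
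$$\text{at least } s''-s' \text{ input ones lie strictly between } s \text{ and } s'.\tag{3}$$

*Deep cascades are long.* Align the runs of a cascade at their ends. We claim that consecutive ticks of run $j$ satisfy $s'-s\ge A_j(s''-s')$. For $j=0$ this follows from (3).

For run $j+1$, put $w=s''-s'$. Its ticks are also ticks of run $j$. By (3), run $j$ has at least $w+1$ gaps between consecutive ticks in $[s,s']$, followed by another gap of length at least $1$. Applying the claim for run $j$ backwards through these gaps gives $s'-s\ge A_j^{w+1}(1)=A_{j+1}(w)$.

Every run of a cascade has at least three ticks. A cascade of depth $m\ge1$ and length at most $t$ therefore has $A_{m-1}(1)<t$, so $m\le\alpha(t)$. Theorem 6(b) gives the upper bound.

*Every depth occurs.* Measure time backwards from the last step, and put $Z_{-1}=\mathbb N$. Greedily choose infinite sets $Z_j\subseteq Z_{j-1}$ containing $0$ such that, for consecutive $z<z'<z''$ in $Z_j$, at least $z'-z$ elements of $Z_{j-1}$ lie strictly between $z'$ and $z''$.

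Let run $m-1$ tick at the three smallest elements of $Z_{m-1}$. Let run $j<m-1$ tick at the elements of $Z_j$ up to the largest one used by run $j+1$, and at the next two. Start each run with its earliest tick, and let run $0$ read only ones. Then run $j+1$ starts at the third tick of run $j$, all runs end with a tick, and (3) holds throughout. This is a cascade of depth $m$.

By Theorem 6(a), $J$ is unbounded, and Theorem 5 supplies the matching lower bound. □

### 6.2 General slow rates

*Definition 4.* A function $g$ from positive integers to positive integers is a *regular slow rate* if it is nondecreasing, computable in space $O(\log t)$ from $t$ in binary, and satisfies $g(t^2)=O(g(t))$.

**Theorem 8 (Characterization).** *For a regular slow rate $g$, the following are equivalent:*

1. *Some finite Dec-POMDP has $J=\Theta(g)$.*
2. *Some two-agent Dec-POMDP with rational probabilities has $J=\Theta(g)$.*
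3. *Either $g$ is bounded or $g=\Omega(\alpha)$.*

*Proof.* Statement 2 implies 1, and 1 implies 3 by Theorem 5. A model with one joint observation has $J=1$, which covers bounded $g$. The appendix constructs a model for each $g=\Omega(\alpha)$. □

### 6.3 Discussion

Theorem 4 shows that a sufficiently long plateau, observed over all branches of the search tree, proves boundedness. Theorem 7 shows that no primitive recursive function of the plateau's height gives a sufficient length, even for one fixed model.

Our construction uses the fact that merged histories must act alike from then on. This is essential. Define $J^*(t)$ like $J(t)$, but allow every pure past policy, including those that treat PE histories differently, and cluster the resulting table of histories. By Remark 2, $J^*\ge J$.

**Theorem 9 (Unrestricted policies).** *In every finite Dec-POMDP, $J^*$ is bounded or $\Omega(\sqrt{\log t})$.*

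*Proof.* Deferred to the appendix. □

These results concern the unpruned search tree. A heuristic search may visit only smaller games. Our models are also built for the purpose, and we make no claim about the rates of the standard benchmarks.

## 7. CONCLUSIONS

This paper determined how slowly the worst-case number of joint types can grow under bootstrapped lossless clustering. Unbounded growth is at least inverse-Ackermann, two agents suffice to attain that rate, and every regular slow rate above it also occurs. The construction relies on each agent's actions keeping the other agent's types apart. The slowest unbounded rate for a single agent remains open.

## APPENDIX

### Proof of Lemma 3

We first prove a bound for the lexicographic order. Suppose $x\ge4$, the vectors $w_x,\dots,w_{y-1}\in\mathbb N^m$ strictly decrease in that order, and the entries of $w_h$ are below $h^3$. We claim that
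$$2y^3\le A_{m+2}(2x^3).\tag{4}$$

For $m=0$ we have $y\le x+1$, and $2(x+1)^3\le4x^3\le A_2(2x^3)$. For $m\ge1$, the sequence splits into at most $x^3$ stretches with constant first coordinate. Apply the induction hypothesis to each stretch. Since $A_{m+1}(z)\ge z+2$,
$$2y^3\le A_{m+1}^{x^3}(2x^3)\le A_{m+1}^{2x^3}(1)\le A_{m+2}(2x^3).$$

Now call a *box* the set of pairs $(u,v)$ obtained by fixing the label and some coordinates of $v$. Its dimension is the number of free coordinates. Start with $r$ boxes of dimension $N$, which cover all pairs.

At step $h$, take a box containing $(u_h,v_h)$. Replace it by the at most $NDh$ boxes that fix one more coordinate $i$ at a value below $v_h[i]$. By hypothesis, all later pairs remain covered.

Count the boxes by dimension, highest first. This vector in $\mathbb N^{N+1}$ decreases lexicographically at each step. After step $h$, its entries are at most $r+NDh^2<(x+h)^3$. Shifting indices by $x$ and applying (4) proves the lemma. □

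### Proof of Theorem 6

Fix a clustering sequence. By Remark 2 we may reason about histories.

*Records.* The *record* of a worker history is its sequence of statuses, which is determined by its actions. The record of a checker history is the set of stages at which it heard the bell. Records of the two agents are *compatible* if they occur together with positive probability. The *multiplicity* of a record is the number of types among its histories.

The probability of a joint history at stage $t$ is $8^{-t}$ times the probability of the bell pattern given the worker's record. Given a joint history, the law of the state apart from its marks also depends only on the two records. Hence two histories with the same record are PE exactly when they give the same joint law of register and marks against every compatible history of the other agent.

By the rules, this law depends on a checker history of a given record through at most one tag and one coin. It depends on a worker history through at most one tag or coin. All multiplicities are therefore at most $4$. A worker record has multiplicity $1$ whenever $\mu_2$ is always blank for it.

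In particular, each active record enters Move with multiplicity $1$ and takes a single transition. Worker records can thus divide only at Branch, where a ready top leaves at most one relay, one old record and one new top. By induction there is at most one top.

Number the successive tops by *levels* $0,1,\dots$. Let $r_j$ be the round in which level $j$ branches, with $r_{-1}=0$. Level $j$ has at most one active record $C_j$ and one relay record $R_j$. The checker's records are the records $G_j$ that heard exactly the bells of rounds $r_0,\dots,r_{j-1}$. Among existing records, $G_j$ is compatible exactly with $C_j,R_j$ on the low side and $C_{j-1},R_{j-1}$ on the high side.

The state and either agent's record determine the other agent's record. Histories with different records are therefore never PE.

*Tests.* We use three consequences of the rules.

**(F1)** A record of multiplicity $1$ keeps that multiplicity through any stage in which its coin is not put in a mark. Indeed, all its histories take the same action and agree on any kept mark.

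**(F2)** After a checker test, $G_j$ has multiplicity $2$ if its types used both tags and the test succeeds. Otherwise it has multiplicity $1$. A relay or letter test *succeeds* if it sets $\mu_1$ against some compatible worker history. The guard test succeeds if $C_j$ exists and its latest guard value is nonzero. This is because changing the tag interchanges the masses $P(d+1,+)$ and $P(d+1,-)$ on the two values of $\mu_1$, and changes nothing else.

**(F3)** After the worker tests, $R_j$ or a ready $C_j$ has multiplicity above $1$ only if $G_j$ used both tags in the first of them. If tag 1 was unused, the multiplicity is $1$ after the first test and stays so by (F1). If tag 2 was unused, it is $1$ after the second.

Call $G_j$ *sound* in a round if it has multiplicity $2$ after that round's checker tests.

*Part (a).* Align the runs of the cascade at their ends, numbering the steps $1,\dots,r$. Let $C_j$ execute step $s$ of run $j$ in round $s+j$, and act arbitrarily after that run ends. Let every checker or relay record with several types use both tags $1$ and $2$. Let a top with four types use all four tags.

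By induction on rounds, $G_j$ is sound in every round in which $C_j$ is executing its run. It starts with multiplicity $2$, from its coin, and keeps at least two types outside the checker tests. Its guard and letter tests succeed because the runs form a cascade. For $j\ge1$, soundness of $G_{j-1}$ in the preceding rounds has preserved both types of $R_{j-1}$, so the relay tests succeed too.

When $C_j$ is ready, soundness of $G_j$ gives it four types through both worker tests. It therefore leaves an old record, a relay of multiplicity $2$, and a new top. By the end of round $r+m-1$ there are $m$ old records, which proves (a).

*Part (b).* Suppose $G_j$ is sound in round $r$. By (F1) and (F2), all its tests in that round succeeded. This has three consequences.

1. $C_j$ exists, and its transition in round $r$ has a nonzero guard.
2. If $j\ge1$, that transition reads the letter that $C_{j-1}$ wrote in round $r-1$. This follows from the letter test for the letter read.
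3. If $j\ge1$, then $R_{j-1}$ exists and $G_{j-1}$ was sound in round $r-1$. Indeed, the relay tests show that $R_{j-1}$ used two tags at Move. So it, or the top from which it had just arisen, had multiplicity above $1$ after the preceding worker tests, and (F3) applies.

Call a level *fertile* if its top has entered Branch, ready and with multiplicity above $1$, by stage $t$. If level $j$ is fertile, (F3) shows that $G_j$ is sound in round $r_j$. If also $j\ge1$, consequence 3 shows that level $j-1$ left both a relay and a top, so it is fertile too.

The fertile levels are thus $0,\dots,m-1$ for some $m$. Only their branchings increase the number of worker records, which is therefore at most $2m+1$. Each is compatible with at most two checker records. Every table up to stage $t$ thus has size at most $(2m+1)\cdot2\cdot16=64m+32$.

It remains to find a cascade of depth $m$ when $m\ge1$. For $j<m$, the coin of $G_j$ enters a mark only at its creation and at the end of round $r_j$, a round in which it is sound. By (F1), the rounds in which it is sound form an interval starting at $r_{j-1}+1$. By repeated use of consequence 3, this interval contains
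$$e_j=r_{m-1}-(m-1-j)\ge r_j.$$

Take as run $j$ the transitions of $C_j$ in rounds $r_{j-1}+1,\dots,e_j$. Its first spawning transition is in round $r_j$. By consequences 1 and 2, these runs form a cascade, whose length is $e_0\le t$. □

### Proof of Theorem 8

Let $g=\Omega(\alpha)$, and choose an integer $C$ with $Cg(t)\ge2\alpha(t)$ for all $t$. Put
$$f(m)=\min\{t:Cg(t)\ge m\}.$$
Then $f(m)\le A_{m-1}(1)$ for $m\ge2$.

A computation in space $O(\log t)$ can be simulated by a deterministic counter program with zero tests whose counters are polynomially bounded in $t$ [5]. Since it halts, its running time is also polynomial. By trying $t=1,2,\dots$ in turn, we obtain a program $P$ that computes $f(m)$ in at least $f(m)$ steps. Its running time and counter sum are at most $B(m)=(f(m)+m+1)^{c}$, for some constant $c$. By (1), $B(m)\le A_m(1)$ for all $m$ from some $m_0\ge2$ onward.

*Array machines.* An *array machine* has a nondeterministic finite control, finitely many global counters, and a head on a row of cells with counters $c_0,\dots,c_m$. Initially $m=0$ and all counters are zero. An instruction can:

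- increment, reset or decrement a global or scanned counter, where decrementing zero blocks the execution;
- move the head, or test whether it is on the first or last cell;
- *grow* the row by one cell with counter zero.

A transducer simulates such a machine by letting run $j$ hold cell $j$. Run $0$ also holds the control and the global counters, and it writes the instruction being executed. Every other run copies the instruction from its input to its output.

Each run remembers whether it holds the head and whether it has spawned. A grow instruction is spawning in every run that has not yet spawned, except when it is the first letter read by a nonroot run. The run holding the head performs the cell operations and end tests. Decrements are guarded by the counter concerned.

For head moves, a letter also carries a flag saying that the head crosses between its writer and reader. Only a run that has spawned may write the flag. On a right move, exactly the holder of the head writes it, and the reader takes the head. On a left move, a run may claim the head by writing the flag. Every reader then checks that it receives the flag exactly if it held the head, and gives the head up if so. Run $0$ checks that it did not hold it.

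Executions ending in their $m$th grow instruction thus correspond, with the same length, to cascades of depth $m$ ending in the first spawning transition of their last run.

*Enforcing zero tests.* We use the budget method of Schnoebelen [11], stopping the forward computation as soon as the budget suffices. With a global counter $y$, define
$$V=A_m^{c_m}\circ\dots\circ A_0^{c_0}(y),$$
which is strictly increasing in $y$ and in each $c_j$. To *pour* one counter into another, move any number of units and then reset the first. Consider the following steps, for $0\le j<m$:

- $S$: decrement $c_0$; increment $y$.
- $S^{-1}$: decrement $y$; increment $c_0$.
- $X_j$: reset $c_0,\dots,c_j$; decrement $c_{j+1}$; increment $c_j$; pour $y$ into $c_j$; increment $y$.
- $X_j^{-1}$: reset $c_0,\dots,c_{j-1}$; decrement and then reset $y$; decrement $c_j$; pour $c_j$ into $y$; increment $c_{j+1}$.

By the identity $A_{j+1}(y)=A_j^{y+1}(1)$ and monotonicity, no step increases $V$. A step is *exact* if it resets only zero counters. An exact step preserves $V$ and can be undone by its inverse.

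With cells $0,\dots,m$, our machine executes *epoch* $m$. For $m<m_0$ it simply grows. Otherwise it proceeds as follows.

1. Set $c_m=y=1$, with all other counters zero, so that $V=A_m(1)$.
2. Perform any number of steps $S$ and $X_j$.
3. Load $m$ by sweeping the row, and run $P$ on global counters. Pay for each increment, including those of loading, with a unit of $y$, and refund each decrement. Guess each zero test: reset the counter in the zero branch, and decrement and increment it in the other. When $P$ halts, pour its counters into $y$.
4. Perform any number of inverse steps.
5. Decrement $c_m$ and $y$, reset all counters, and grow.

Step 5 requires $V\ge A_m(1)$. Steps 2 to 4 cannot increase $V$, and a wrong guess in step 3 strictly decreases it. A completed epoch $m\ge m_0$ therefore runs $P$ faithfully and takes at least $f(m)$ instructions. If it is completed within $t$ instructions, then $m\le Cg(t)$. Theorem 6(b) gives $J(t)=O(g(t))$.

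*Completing an epoch quickly.* Write $B=B(m)$. While $y<B$, apply $S$ if $c_0>0$, and otherwise apply $X_j$ exactly, for the least $j$ with $c_{j+1}>0$. Such a $j$ exists because $V=A_m(1)\ge B>y$.

Throughout, all counters are at most $B$. Each $X_j$ raises $y+\sum_ic_i$ by one, while $S$ preserves this sum. So $y$ reaches $B$ after at most $(m+2)B$ steps $X_j$, each followed by at most $B$ steps $S$. Now run $P$ with correct guesses, recover the whole budget, and undo the forward steps.

The epoch takes a number of instructions polynomial in $B(m)$. Summing over epochs and applying Theorem 6(a) gives a constant $c'$ such that
$$J\big((f(m)+m+1)^{c'}\big)\ge m\qquad(m\ge m_0).$$

Finally, let $s=\lfloor t^{1/(2c')}\rfloor$ and $m=g(s)$, so that $f(m)\le s$. The condition $g(t^2)=O(g(t))$ implies that $g$ is at most polylogarithmic and that $g(s)=\Omega(g(t))$. For large $t$ we therefore have $(f(m)+m+1)^{c'}\le t$, and hence $J(t)\ge g(s)=\Omega(g(t))$. □

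### Proof of Theorem 9

Suppose $J^*$ is unbounded. For $k\ge1$, let $H$ be the first stage at which some pure policy gives a clustered table of size $K>k$. It suffices to show that $H\le2^{O(k^2)}$. Identical extensions of PE histories are PE [9, Lemma 1], so $K\le|\mathcal A||\mathcal O|k$.

Choose one history from each of the at most $nK$ individual classes. Write these representatives in parallel as a word $w$ of length $H$, in which each letter lists one action and observation per representative.

Say that a function of $w$ has *dimension* $\delta$ if it has the form $uQ_{w_1}\cdots Q_{w_H}v$, for fixed vectors $u,v$ and a fixed $\delta\times\delta$ matrix for each letter. Dimensions add under differences and multiply under products [12]. Each table entry at a tuple of representatives has dimension $|\mathcal S|$, using the matrices $M_{a,o}$.

Multiply together one positive entry for each of the $K$ joint types, and one nonzero $2\times2$ minor for each pair of representatives of the same agent. Such minors exist by Lemma 1. The product $F(w)$ is nonzero and has dimension
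$$\delta\le|\mathcal S|^K(2|\mathcal S|^2)^{nK^2}=2^{O(k^2)}.$$

At most $nK$ positions of $w$ separate representatives of an agent that have agreed until then. Keep these positions. Each stretch before, between or after them can be replaced in turn by a word of length below $\delta$, over the letters of that stretch, so that $F$ stays nonzero. This is because the span of the vectors reachable from a fixed vector stabilizes within $\delta-1$ steps.

The replacements preserve which representatives agree in each stretch. Representatives with equal pasts therefore still take equal actions, so all are consistent with a pure joint policy. Since $F\ne0$, they remain pairwise inequivalent and form at least $K$ joint types of positive probability. By minimality, $H\le(nK+1)\delta=2^{O(k^2)}$. □
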